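# On the limits of correcting life tables for cancer deaths when registry follow-up is finite

Claude

*Autonomous unpublished manuscript*

## Abstract

Life tables used to estimate net survival contain cancer patients and their deaths. Komukai, Hattori and Rachet proposed to remove the resulting bias using only the registry, the life table and incidence rates. Their method extrapolates patient survival beyond the follow-up time $\tau$. We determine how much any method can achieve without an extrapolation model, for a closed birth cohort whose excess hazard may depend freely on age at diagnosis.

In general, net survival is not identified even at times $t\le\tau$. We characterize its identified set exactly. Under conditions checkable from the data, we also find the sharp age-specific bounds when the excess hazard after $\tau$ is bounded and nonincreasing. Consistent estimation remains impossible in that class when the life table is computed from the same people as the registry, unless the identified set is a single point.

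For a rare disease with nonincreasing excess hazard, we find the large-sample minimax error for a band of ages at diagnosis, with its exact leading constant. At constant incidence rate $\iota$ and maximal age $A\ge2\tau$, the leading term lies between $\frac{\iota t}{2e}\log\frac{A}{2\tau}$ and $\frac{\iota t}{2e}\log\frac{A}{\tau}$. Finally, in one of the simulation settings of Komukai et al., the identified set without shape restrictions is wider than the five-year bias they set out to correct.

## 1 Introduction

Net survival is usually estimated by comparing the mortality of registered patients with a population life table (Perme, Stare and Estève, 2012). The table stands in for non-cancer mortality, although it counts cancer deaths too. Ederer, Axtell and Cutler (1961) regarded the discrepancy as negligible. Talbäck and Dickman (2011) measured it with individual population records. Hinchliffe, Dickman and Lambert (2012) and Ellison (2014) corrected it with cause-of-death statistics.

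Komukai, Hattori and Rachet (2023), henceforth KHR, dispensed with causes of death. They reconstruct the cancer deaths in the table from incidence rates and registry survival. This requires the survival of patients diagnosed decades earlier, which they obtain by log-linear extrapolation. Their consistency argument assumes that the extrapolation is correct. It leaves open whether a better method could do without that assumption, and what accuracy would then be possible.

Related work does not answer these questions. Identities linking incidence, prevalence and mortality are classical (Keiding, 1991; Brunet and Struchiner, 1999). Brinks (2017) recovers excess mortality from them when prevalence is observed, but here part of the prevalence is missing. Peterson (1976) gave bounds for dependent causes of death. Rubio et al. (2019) and Smith (2026) study patients whose non-cancer mortality differs from the tabulated one. Our obstruction is present even with independent causes and a common non-cancer mortality. Unlike insufficient follow-up in cure models (Maller and Zhou, 1996), it affects survival at times that are fully observed.

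The reason is that the life table for a newly diagnosed patient of age 70 includes people diagnosed at 50. After fifteen years the registry no longer follows them, so their cancer deaths cannot be separated from other deaths. In this paper we calculate the consequences. We know of no earlier sharp bounds or minimax results for this problem.

Section 2 formulates the model and the data. Section 3 gives the identified set. Section 4.1 treats monotone excess hazards, Section 4.2 gives lower bounds for every sample size, and Section 4.3 gives the minimax error. Section 5 revisits a simulation setting of KHR, and Section 6 is a discussion. All proofs are in the Appendixes.

## 2 Formulating the cohort and the data

### 2.1 Net survival

Consider one sex in a closed birth cohort, at ages $a\in[0,A]$. Everyone is undiagnosed at birth. A *population* consists of three bounded, measurable, nonnegative hazards:

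- $\mu(a)$, for non-cancer death, common to patients and other people;
- $i(a)$, for diagnosis among the undiagnosed;
- $\lambda_E(u,a)$, the excess hazard at age $a$ after diagnosis at age $u\le a$.

A patient has overall hazard $\lambda_O(u,a)=\mu(a)+\lambda_E(u,a)$. Let $S_E(s|u)$ and $S_O(s|u)$ be the corresponding survival functions $s$ years after diagnosis. Put
$$M(a)=e^{-\int_0^a\mu},\qquad G(a)=e^{-\int_0^a i},\qquad H=MG,\qquad n=iH .$$
Thus $H$ is the proportion alive and undiagnosed, and $n$ is the density of diagnoses.

Patients are followed for $\tau$ years. For $0<t\le\tau$, the estimand is
$$\theta=\int S_E(t|u)\,\pi(du)=\int S_O(t|u)\frac{M(u)}{M(u+t)}\,\pi(du).\tag{1}$$
Here $\pi$ is a distribution on $[0,A-t]$ that is either fixed or determined by $n$. This covers age-specific, age-standardized and marginal net survival.

We do not impose assumptions (B-2) and (B-3) of KHR. Read literally, they exclude an effect of age at diagnosis on prognosis, and their own simulation has such an effect.

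### 2.2 What is observed

Call a patient *discharged* after surviving $\tau$ years, and call the subsequent excess hazard the *late hazard*. The proportions alive under follow-up and alive after discharge are
$$P(a)=\int_{(a-\tau)_+}^a n(u)S_O(a-u|u)\,du,\qquad L(a)=\int_0^{(a-\tau)_+}n(u)S_O(a-u|u)\,du .$$
The life table is $\ell=H+P+L$. By *the data* we mean the functions
$$\ell,\qquad n,\qquad S_O(s|u)\ \text{ for } s\le\min(\tau,A-u).$$
The *identified set* $\Theta$ consists of the values of $\theta$ over all populations with given data. We consider only data that come from some population.

The incidence rate available here is $n/\ell$, new cases per person-year of the general population. This is the rate that KHR prescribe in practice (their Section 4.1). Their formal definition refers to $i=n/H$. Computing that rate would require the complete prevalence, including $L$.

We use two sampling schemes.

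**(I)** The functions $\ell$ and $n$ are known exactly. We sample $N$ independent patients and follow each until death, discharge or age $A$.

**(II)** The cohort has $N$ independent members. We observe these registry records for all its patients, and an unlabelled list of all ages at death up to $A$.

Scheme I treats the external tables as known, as in the theory of KHR. Scheme II builds them from the cohort, as in their simulation. Our lower bounds remain valid under further independent censoring or annual grouping, since these only discard information.

## 3 Subtracting the registry from the life table

Call the undiagnosed and the discharged together the *pool*. Its size $U=H+L=\ell-P$ is determined by the data. So is the density of discharges,
$$b(a)=n(a-\tau)S_O(\tau|a-\tau)\,1\{a\ge\tau\}.$$
Let $c(a)$ be the mean excess hazard in the pool, so that
$$c(a)U(a)=\int_0^{(a-\tau)_+}n(u)S_O(a-u|u)\lambda_E(u,a)\,du.$$
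Differentiation gives
$$H'=-n-\mu H,\qquad L'=b-\mu L-cU,\qquad m:=\frac{b-n-U'}{U}=\mu+c.\tag{2}$$
Relations involving hazards or derivatives are understood almost everywhere in $a$.

The data determine the pool's death rate $m$. The first theorem describes every possible division of $m$ into $\mu$ and $c$.

**Theorem 1.** *Fix the data. For a bounded measurable $\tilde\mu$, put*
$$w(a)=e^{\int_0^a\tilde\mu},\qquad \tilde H(a)=\frac{1-\int_0^a nw}{w(a)}.$$
*Then $\tilde\mu$ is the non-cancer hazard of a population with these data if and only if*

*(a) $0\le\tilde\mu\le m$, and $\tilde\mu\le\lambda_O(u,\cdot)$ during follow-up for every $u$;*

*(b) $\tilde H(A)>0$;*

*(c) $(m-\tilde\mu)U\le K(U-\tilde H)$ for some $K\in(0,\infty)$.*

*The corresponding functions $w$ form a convex set, and $\Theta$ is an interval.*

The choice $\tilde\mu=m$ means that all discharged patients are cured. Define
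$$M_0(a)=e^{-\int_0^a m},\qquad \nu=\frac n{M_0},\qquad \beta=\frac b{M_0},\qquad V=\frac U{M_0},$$
$$G_0(a)=1-\int_0^a\nu,\qquad H_0=M_0G_0,\qquad p(a)=1-\frac{G_0(a)}{V(a)}.$$
By (2), $V'=\beta-\nu$ and $V(0)=1$. Under cure, $p(a)$ is the share of discharged patients in the pool. We use two conditions on the data.

**(D-1)** $m\le\lambda_O(u,\cdot)$ during follow-up, for every $u$.

**(D-2)** $G_0(A)>0$.

Since $V-G_0=\int_0^a\beta\ge0$, these conditions say exactly that cure is compatible with the data. Under them, (1) and Theorem 1 give
$$\max\Theta=\bar\theta:=\int\bar\theta_u\,\pi(du),\qquad \bar\theta_u=S_O(t|u)\,e^{\int_u^{u+t}m}.\tag{3}$$
This is the usual formula for net survival with $m$ in place of the life-table hazard. It needs no extrapolation. For a single age at diagnosis, the lower endpoint is explicit too.

**Corollary 1.** *Assume (D-1) and (D-2). Let $\pi$ be concentrated at $u=A-t$, and suppose $\int_0^u b>0$. Let $s^*$ be the smallest $s\in[u,A]$ such that*
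$$H_0(s)-\int_s^a n\le U(a)\quad\text{for all }a\in[s,A].\tag{4}$$
*Then $\inf\Theta=S_O(t|u)\exp\int_u^{s^*}m$.*

When $s^*=u$, the data give no lower bound on net survival better than overall survival.

## 4 Limits on the estimation of net survival

### 4.1 Sharp bounds for nonincreasing late hazards

The lower endpoint in Corollary 1 allows the late hazard to rise long after diagnosis. To exclude this, fix $\eta>0$. Let $\Theta_\eta$ be the identified set among populations whose late hazard, for each age at diagnosis, is nonincreasing and at most $\eta$. We add one condition.

**(D-3)** $\eta\,p(a)\le m(a)$.

It ensures that late cancer deaths cannot exceed all deaths in the pool.

Let $\mathcal F_v$ be the set of densities $h(a)\exp(-\int_v^a h)$ on $[v,A]$ with $h$ nonincreasing and $0\le h\le\eta$. Put
$$W(a)=\int 1\{u<a\le u+t\}\,\bar\theta_u\,\pi(du),\qquad D=\int_0^A\beta(v)\sup_{f\in\mathcal F_v}\int_v^A f(a)\frac{W(a)}{V(a)}\,da\,dv .$$

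**Theorem 2.** *Assume (D-1)–(D-3), and write $p=p(A)$.*

*(a) For every $\pi$, $\Theta_\eta$ is an interval with maximum $\bar\theta$. Its length lies between $(1-p)D$ and $D/(1-p)$.*

*(b) Suppose also that $\pi$ is concentrated at $u=A-t>0$, and that $b\le n$, so that discharges never outnumber new diagnoses. For $r\in[0,1]$, the equations*
$$\Phi_r(a)=1-r1\{a<u\}-\int_a^A\beta\Gamma_r,\qquad \Gamma_r(v)=\max_{0\le h\le\eta}\int_v^A he^{-h(a-v)}\frac{\Phi_r(a)}{V(a)}\,da\tag{5}$$
*have a unique bounded solution. Exactly one $r^*\in(0,1]$ satisfies $\Phi_{r^*}(0)=0$, and*
$$\Theta_\eta=[r^*\bar\theta,\ \bar\theta].$$
*The lower endpoint is attained by a late hazard that is constant for each age at discharge.*

If $p=0.01$, part (a) determines the length to about one percent of itself. Part (b) is exact, and needs only a backward integration and a scalar root search.

### 4.2 Lower bounds for every sample size

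Under Scheme I, populations with the same data give identically distributed samples. Under Scheme II they need not. For example, an unusually large number of discharges may be followed by unusually many deaths. The next result shows that the information in such fluctuations stays bounded as the cohort grows.

**Theorem 3.** *Let $\Omega$ be a set of populations with the same data. Let $\Delta$ be the diameter of $\theta(\Omega)$, and let $R_N=\inf_{\hat\theta}\sup_\Omega E|\hat\theta-\theta|$.*

*(a) Under Scheme I, $R_N\ge\Delta/2$ for every $N$.*

*(b) Suppose that the late hazards in $\Omega$ are at most $\eta$. With $0/0=0$, put*
$$\kappa=\sup_\Omega\int_0^A\Big(\frac{\eta c}{m}+\frac{iL}{U}\Big)\,da.$$
*Under Scheme II, for every $N$,*
$$R_N\ge\frac\Delta2\big(1-\sqrt{2\kappa}\big).$$
*If $\theta(\Omega)$ is an interval, then also $R_N\ge\frac\Delta2e^{-1-\kappa}$.*

In the class of Theorem 2 we have $c\le m$ and $G\ge G_0$, so $\kappa\le\eta A-\log G_0(A)<\infty$. The minimax risk therefore stays away from zero whenever $D>0$. Appendix C also shows that no estimator is then consistent at every member of the class.

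### 4.3 The minimax error for a rare disease

We now fix the life table and the incidence rate and let prognosis vary. Suppose $t<\tau$ and $A\ge2\tau$, and assume the following.

**(E-1)** The hazard $-\ell'/\ell$ and a given measurable function $j$ are bounded above and bounded away from zero.

**(E-2)** The distribution $\pi$ has a bounded density supported in $[A-\tau,A-t]$, and $W_0(a)=\pi([a-t,a))$ is unimodal.

For instance, (E-2) holds for uniform weights on ages 65–75 with $t=5$, $\tau=15$ and $A=80$.

Let $\mathcal P_\iota$ consist of the populations with life table $\ell$, incidence rate $n/\ell=\iota j$, and $\lambda_E(u,\cdot)$ nonincreasing on all of $[u,A]$ for each $u$. Put
$$R(\iota,N)=\inf_{\hat\theta}\sup_{\mathcal P_\iota}E|\hat\theta-\theta|,$$
$$\Psi=\int_0^{A-\tau}j(u)\max_{0\le h\le1/\tau}\int_{u+\tau}^A he^{-h(a-u)}W_0(a)\,da\,du .\tag{6}$$

**Theorem 4.** *Assume (E-1) and (E-2). Under either sampling scheme, as $\iota\to0$,*
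$$\frac{\iota\Psi}2-o(\iota)\le\inf_N R(\iota,N)\le\limsup_{N\to\infty}R(\iota,N)\le\frac{\iota\Psi}2+O(\iota^2).$$
*The upper bound is attained by subtracting $\iota\Psi/2$ from an empirical version of (3). If $j\equiv1$, then*
$$\frac te\log\frac A{2\tau}\le\Psi\le\frac te\log\frac A\tau.\tag{7}$$

The unavoidable error is thus of first order in the incidence rate, like the contamination of the life table itself. No correction reduces it to second order throughout this class. By (7), at constant incidence, longer follow-up helps only logarithmically as long as $\tau$ is well below $A$.

## 5 Illustration

Dataset 2 of KHR has $i=0.015$, $\mu(a)=0.0002a$ and follow-up of at most $\tau=15$ years. Its excess hazard is constant after diagnosis:
$$\lambda_E(u,a)=\xi(u)=0.1\times1.2^{(u-60)/7.5}\times0.95^{(u-40)/15}\times0.8^{\rm sex},\qquad {\rm sex}\in\{0,1\}.\tag{8}$$
Here calendar year is counted from 1960, the reading consistent with their tabulated true values. Let $\theta$ be five-year net survival among patients of both sexes diagnosed at ages in $[60,75)$, and take $A=80$.

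**Proposition 1.** *In this population, with no shape restriction on the hazards and no censoring before 15 years, the identified set contains $[0.940\,\theta,\ 1.035\,\theta]$. The same data are produced by a population with no non-cancer deaths between ages 60 and 80.*

The identified set is therefore at least 9.5% of $\theta$ wide. For comparison, KHR report a bias of 9.05% for the uncorrected estimator, and $\theta=0.618$.

By Theorem 3(a), every estimator under Scheme I has mean absolute error at least $0.029$ in some population with these data. KHR report root mean squared errors of about $0.014$ at population (8). That accuracy cannot hold across the populations with the same data, even with exact life tables and unlimited registry samples.

## 6 Discussion

The registry and the life table determine the correction for deaths during follow-up, which leads to $\bar\theta$. Further correction needs further information. One source is an extrapolation model. Another is a count of the living discharged patients at each age, since $L$ determines $H$ and then $\mu=-(H'+n)/H$. Lifelong follow-up of all patients therefore removes the obstruction.

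Our results have limits. For a general age distribution, Theorem 2 brackets the length of the identified set but does not give it exactly. Theorem 4 is sharp only to first order in incidence. The lower value in Proposition 1 uses a late hazard that is not monotone, and the bound $0.029$ is proved only for Scheme I. Finally, we allow prognosis to vary freely with age at diagnosis. Models that tie ages or birth cohorts together may give smaller identified sets.

## Appendix

### A: Proofs of Theorem 1 and Corollary 1

**Theorem 1.** The function $\tilde H$ solves $\tilde H'=-n-\tilde\mu\tilde H$ with $\tilde H(0)=1$. Necessity follows from (2), taking $K$ to be a positive bound on the late hazard.

Conversely, assume (a)–(c). Then $\tilde H>0$ on $[0,A]$, because $w\tilde H$ is nonincreasing. Also $U\ge\tilde H$, by (a) and (c). Define a population with non-cancer hazard $\tilde\mu$, diagnosis hazard $n/\tilde H$, excess hazard $\lambda_O-\tilde\mu$ during follow-up, and late hazard
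$$h(a)=\frac{(m-\tilde\mu)U}{U-\tilde H}\in[0,K],\qquad 0/0=0.$$
It has undiagnosed proportion $\tilde H$. It reproduces $n$ and survival during follow-up, and hence $P$ and $b$. By (2),
$$(U-\tilde H)'=b-(\tilde\mu+h)(U-\tilde H),\qquad (U-\tilde H)(0)=0.$$
Its discharged proportion is therefore $U-\tilde H$, so its life table is $\ell$.

For convexity, put $Y[w](a)=U(a)w(a)-1+\int_0^a nw$, which equals $w(U-\tilde H)$. Conditions (a)–(c) become
$$0\le w'\le mw,\qquad w'\le\lambda_Ow,\qquad \int_0^A nw<1,\qquad (mw-w')U\le K\,Y[w],$$
the second being required during follow-up. These inequalities are affine in $w$. For two solutions, the larger $K$ serves for both, since $Y[w]\ge0$. Finally, (1) is continuous along a segment of functions $w$, so $\Theta$ is an interval. ∎

**Corollary 1.** The set of $s$ satisfying (4) is closed and contains $A$, so $s^*$ exists. Let $\bar w=1/M_0$ and $w_s(a)=\bar w(\min(a,s))$. Condition (4) is equivalent to $Y[w_s]\ge0$.

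Let $w$ satisfy (a)–(c). By (a), some $s\in[u,A]$ has $w(A)/w(u)=\bar w(s)/\bar w(u)$. We have $w\le\bar w$, and also $w\le w(A)\le\bar w(s)$. Thus $w\le w_s$, which gives $Y[w_s]\ge Y[w]\ge0$. Hence $s\ge s^*$, and (1) gives the lower bound.

For sharpness, take $w=(1-\varepsilon)w_{s^*}+\varepsilon\bar w$ with $0<\varepsilon<1$. It satisfies (a) and (b) by (D-1) and (D-2). On $[0,u]$, the left side of (c) vanishes and $Y[w]\ge0$. On $[u,A]$, we have $Y[w]\ge\varepsilon\int_0^u\beta>0$. So (c) holds for large $K$. Let $\varepsilon\to0$. ∎

### B: Proof of Theorem 2

For discharge at age $v\ge\tau$, write $S_v(a)=\exp\{-\int_v^a\lambda_E(v-\tau,s)\,ds\}$ and $f_v=-S_v'$. Ages $v<\tau$ play no role, since $\beta=0$ there.

**Lemma 1.** *Under (D-1)–(D-3), every measurable choice of late hazards in $[0,\eta]$ occurs in a population with the given data. In any population with these data, $q=M_0/M$ is nonincreasing and satisfies*
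$$V(a)q'(a)=-\int_0^a\beta(v)q(v)f_v(a)\,dv,\qquad 1-p\le q\le1.\tag{9}$$

*Proof.* Dividing $U=H+L$ by $M$ gives
$$V(a)q(a)=1-\int_0^a\nu q+\int_0^a\beta(v)q(v)S_v(a)\,dv.\tag{10}$$
For any bounded late hazards, this linear Volterra equation has a unique continuous solution. The solution is Lipschitz, with $q(0)=1$. Differentiating and using $V'=\beta-\nu$ gives the equation in (9).

As long as $q$ is positive it is nonincreasing, and then (10) gives $Vq\ge G_0>0$. So $q$ never reaches zero, and $q\ge q(A)\ge G_0(A)/V(A)=1-p$.

Now choose late hazards in $[0,\eta]$, solve (10), and put $c=-q'/q\ge0$. Since $f_v\le\eta S_v$ and $q\le1$,
$$cVq\le\eta(Vq-G_0)\le\eta q(V-G_0).$$
Thus $c(a)\le\eta p(a)\le m(a)$. Set $\mu=m-c$ and $i=\nu q/(1-\int_0^a\nu q)$, and set $\lambda_E=\lambda_O-\mu$ during follow-up. These hazards are bounded and nonnegative. They reproduce $n$ and survival during follow-up, and (10) shows that they reproduce $U$. ∎

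Call a function *unimodal* on $[v,A]$ if it is nondecreasing before some $s\in[v,A]$ and nonincreasing after $s$. The next lemma is the classical crossing argument for monotone hazards (Barlow and Marshall, 1964).

**Lemma 2.** *Let $\psi\ge0$ be bounded and unimodal on $[v,A]$, and let $f\in\mathcal F_v$. Then, for some $h\in[0,\eta]$,*
$$\int_v^A f\psi\le\int_v^A he^{-h(a-v)}\psi(a)\,da.$$

*Proof.* The cumulative hazard $\Lambda$ of $f$ is concave. Let $s$ be a mode of $\psi$ and take $h=\Lambda(s)/(s-v)$, or $h=\Lambda'(v+)$ if $s=v$. Then $\Lambda(a)\ge h(a-v)$ before $s$, and the reverse holds after $s$. So the exponential density gives at least as much mass as $f$ to every interval containing $s$. Up to finitely many points, each nonempty set $\{\psi>y\}$ is such an interval. Integrate over $y>0$. ∎

**Part (a).** Multiply all late hazards by $\sigma\in[0,1]$. This preserves the class, and by Gronwall's inequality the solution of (10) is continuous in $\sigma$. At $\sigma=0$ we have $q=1$. Hence $\Theta_\eta$ is an interval with maximum $\bar\theta$.

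By (1), $\theta=\int\bar\theta_u\,q(u+t)/q(u)\,\pi(du)$. Substituting (9),
$$\bar\theta-\theta=\int\bar\theta_u\int_u^{u+t}\frac1{V(a)}\int_0^a\frac{q(v)}{q(u)}\beta(v)f_v(a)\,dv\,da\,\pi(du).$$
The ratio $q(v)/q(u)$ lies between $1-p$ and $1/(1-p)$. Without this ratio, the integral equals $\int_0^A\beta(v)\int_v^A f_vW/V\,da\,dv$.

The supremum of the last expression over the class is $D$. Indeed, nonincreasing step hazards with rational values and rational jump times are dense in $L^1$. They form a countable family, so a nearly optimal $f_v$ can be chosen measurably in $v$. Lemma 1 realizes that choice. ∎

**Part (b).** The map $\Phi\mapsto\Gamma$ in (5) satisfies
$$|\Gamma(v)-\tilde\Gamma(v)|\le\frac{\sup_{a\ge v}|\Phi(a)-\tilde\Phi(a)|}{\min V}.$$
Picard iteration backward from $A$ therefore gives a unique bounded solution.

We minimize $q(A)/q(u)$ through the differences $q(A)-rq(u)$, a device from fractional programming (Dinkelbach, 1967). The function $\Phi_r$ has derivative $\beta\Gamma_r$, jumps by $r$ at $u$, and equals 1 at $A$. Integrating $d(\Phi_rq)$ and using (9) gives, for any late hazards in $[0,\eta]$,
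$$q(A)-rq(u)=\Phi_r(0)+\int_0^A\beta(v)q(v)\Big\{\Gamma_r(v)-\int_v^A f_v\frac{\Phi_r}{V}\Big\}\,dv.\tag{11}$$

First restrict to exponential $f_v$. The term in braces is then nonnegative. It vanishes when the rate is the smallest maximizer in (5). This choice is measurable in $v$, because the objective is continuous in $(v,h)$. Hence
$$\Phi_r(0)=\min\{q(A)-rq(u)\},$$
the minimum being over exponential choices. Since $1-p\le q(A)\le q(u)\le1$, this is continuous and strictly decreasing in $r$, positive at $r=0$, and nonpositive at $r=1$. It has a unique zero $r^*$, and an exponential choice attains $q(A)/q(u)=r^*$.

Now allow any $f_v\in\mathcal F_v$. Taking $h=0$ shows that $\Gamma_{r^*}\ge0$. So $\Phi_{r^*}$ is nondecreasing, and it is nonnegative because $\Phi_{r^*}(0)=0$. Since $b\le n$, $V$ is nonincreasing. Thus $\Phi_{r^*}/V$ is nonnegative and nondecreasing.

By Lemma 2, the braces in (11) at $r=r^*$ are nonnegative for every $f_v\in\mathcal F_v$. Therefore $q(A)/q(u)\ge r^*$ throughout the class. Part (a) supplies the intermediate values. ∎

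### C: Proof of Theorem 3

We use the two-point inequality (Tsybakov, 2009, Chapter 2):
$$E_1|\hat\theta-\theta_1|+E_2|\hat\theta-\theta_2|\ge|\theta_1-\theta_2|\{1-{\rm TV}(\mathbb P_1,\mathbb P_2)\}.\tag{12}$$
It proves (a), since the laws then coincide.

For (b), ages at death are almost surely distinct. Deleting the registry deaths from the list therefore leaves the deaths in the pool. The observation is equivalent to a multivariate counting process that records diagnoses, pool deaths, and the death under follow-up of the $k$th diagnosed patient, $k\le N$. The pool size $Z(a)$ just before age $a$ is a function of the observed past.

Define a reference law $\mathbb Q$ for this process. Diagnoses have intensity $Zn/U$, pool deaths have intensity $Zm$, and each followed patient dies with hazard $\lambda_O$. This law depends only on the data, so it is common to all of $\Omega$. We claim that
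$${\rm KL}(\mathbb P\,\|\,\mathbb Q)\le\kappa\tag{13}$$
for the observed law $\mathbb P$ of every member of $\Omega$ and every $N$.

We need two standard facts (Andersen et al., 1993, Sections II.4 and II.7).

1. The intensity with respect to the observed history is the conditional expectation of the intensity with respect to the full history.
2. Suppose the intensities $\alpha_k$ under $\mathbb P$ and $\alpha_k^0$ under $\mathbb Q$ are bounded, and $\alpha_k=0$ wherever $\alpha_k^0=0$. Then Jacod's likelihood formula gives
$${\rm KL}(\mathbb P\,\|\,\mathbb Q)=E_{\mathbb P}\int_0^A\sum_k\Big(\alpha_k\log\frac{\alpha_k}{\alpha_k^0}-\alpha_k+\alpha_k^0\Big)\,da.$$

Each summand is at most $(\alpha_k-\alpha_k^0)^2/\alpha_k^0$. By the first fact and Jensen's inequality, the expectation of this bound can only increase when $\alpha_k$ is replaced by the full-history intensity. Deaths under follow-up contribute zero.

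Fix $a$ and condition on which individuals are in the pool at that age. Their states are independent and identically distributed.

- Their death hazards have mean $m$. The variance is at most $\eta c$, since the excess part lies in $[0,\eta]$ and has mean $c$.
- Their diagnosis hazards have mean $iH/U=n/U$ and variance $i^2HL/U^2$.

When either mean is zero, the corresponding intensities both vanish, as they do when $Z=0$. Otherwise the two contributions are at most
$$\frac{Z\eta c}{Zm}=\frac{\eta c}{m}\qquad\text{and}\qquad\frac{Zi^2HL/U^2}{ZiH/U}=\frac{iL}{U}.$$
The pool size cancels, which proves (13).

By Pinsker's inequality, each $\mathbb P$ is within total variation $\sqrt{\kappa/2}$ of $\mathbb Q$. The triangle inequality and (12) give the first bound in (b).

The second bound is a version of the Shannon lower bound. Let $R>0$ bound the risk of $\hat\theta$ on $\Omega$. Apply the inequality $E_{\mathbb P}X\le{\rm KL}(\mathbb P\,\|\,\mathbb Q)+\log E_{\mathbb Q}e^X$ to $X=-|\hat\theta-\theta|/R$. It gives
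$$E_{\mathbb Q}\,e^{-|\hat\theta-\theta|/R}\ge e^{-1-\kappa}\quad\text{for every }\theta\in\theta(\Omega).$$
Integrating over this interval yields $2R\ge\Delta e^{-1-\kappa}$. ∎

Pointwise consistency also fails if $\kappa<\infty$ and $\theta(\Omega)$ is infinite. By (13) and the data-processing inequality, events whose $\mathbb P$-probability tends to 1 have $\mathbb Q$-probability at least $e^{-\kappa}-o(1)$. An estimator consistent at more than $e^\kappa$ distinct values of $\theta$ would give more than $e^\kappa$ disjoint events of this kind, which is impossible.

### D: Proof of Theorem 4

Write $g=iG$ and $f(u,a)=\lambda_E(u,a)S_E(a-u|u)$. Put $X=\ell/M$. In $\mathcal P_\iota$ we have $g=\iota jX$, and
$$X(a)=1-\iota\int_0^a j(u)X(u)\{1-S_E(a-u|u)\}\,du,\tag{14}$$
$$c(a)=\frac{\int_0^{(a-\tau)_+}g(u)f(u,a)\,du}{G(a)+\int_0^{(a-\tau)_+}g(u)S_E(a-u|u)\,du}.\tag{15}$$
Define $\bar\theta$ by the integral in (3), whether or not (D-1) and (D-2) hold. Then
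$$\bar\theta-\theta=\int S_E(t|u)\Big(e^{\int_u^{u+t}c}-1\Big)\pi(du).\tag{16}$$

**Upper bound.** By (14), $X\le1$. Hence $g\le\iota j$ and $G\ge1-O(\iota)$. Since $\int f(u,a)\,da\le1$, (15) gives $\int_0^Ac=O(\iota)$. These bounds are uniform over $\mathcal P_\iota$. By (15) and (16),
$$0\le\bar\theta-\theta\le\{1+O(\iota)\}\,\iota\int_0^{A-\tau}j(u)\int_{u+\tau}^Af(u,a)W_0(a)\,da\,du.$$
Apply Lemma 2 on $[u,A]$ to the unimodal function $W_0(a)1\{a>u+\tau\}$, with $\eta$ any bound on $\lambda_E$. Rates $h>1/\tau$ can be discarded, because $he^{-hs}$ decreases in $h\ge1/\tau$ when $s\ge\tau$. Thus
$$0\le\bar\theta-\theta\le\iota\Psi+O(\iota^2).\tag{17}$$

It remains to estimate $\bar\theta$ uniformly, for a fixed small $\iota$. Both $\ell$ and $n$ are fixed in $\mathcal P_\iota$, so the estimator may use them. Let $F(a)$ be the proportion of the cohort that dies under follow-up by age $a$. Then $mU\,da=-d\ell-dF$.

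Under Scheme I, let $\hat P$ and $\hat F$ be the empirical versions of $P$ and $F$, giving each patient mass $N^{-1}\int_0^An$. Put
$$\hat\Lambda(a)=\int_0^a\frac{-d\ell-d\hat F}{\max(\ell-\hat P,\ \ell/2)}.$$
The function $F$ is a sub-distribution function, and $P$ is a difference of two. By the Dvoretzky–Kiefer–Wolfowitz inequality, both have expected uniform estimation error $O(N^{-1/2})$.

For small $\iota$ we have $U\ge H\ge G\ell\ge\ell/2$. The function $U$ is uniformly Lipschitz, by (2) and $0\le mU\le-\ell'$. Replacing the denominator by $U$ and integrating by parts therefore gives
$$E\sup_a\Big|\hat\Lambda(a)-\int_0^am\Big|=O(N^{-1/2})$$
uniformly over $\mathcal P_\iota$. Moreover, $|\hat\Lambda|\le4/\ell(A)$.

Let $\chi$ be the density of $\pi$ with respect to the distribution of age at diagnosis. It is bounded. Let $u_k$ and $T_k$ be the age at diagnosis and survival time of patient $k$. Then
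$$\hat{\bar\theta}=\frac1N\sum_{k=1}^N\chi(u_k)\,1\{T_k>t\}\,e^{\hat\Lambda(u_k+t)-\hat\Lambda(u_k)}$$
estimates $\bar\theta$ with uniform mean absolute error $O(N^{-1/2})$. By (17), $\hat{\bar\theta}-\iota\Psi/2$ attains the upper bound.

Under Scheme II, condition on the number of patients and use the same estimator, taking the value 0 if there are none. That number is binomial with the fixed success probability $\int_0^An>0$, so the same limit holds.

**Lower bound.** For $u<A-\tau$, let $h(u)$ be the smallest maximizer in (6). Put $h(u)=0$ otherwise. Fix $\varepsilon>0$ and take
$$\lambda_E(u,a)=h(u)+\varepsilon(1+A-a).$$
The solution of (14) has $X=1+O(\iota)$ and $X'=O(\iota)$. Define $M=\ell/X$, $g=\iota jX$ and $G=1-\int_0^ag$. For small $\iota$, we have $G>0$ and, by (E-1), $\mu=-\ell'/\ell+X'/X$ is bounded away from zero. This defines a member of $\mathcal P_\iota$.

The functions $f$ and $\partial f/\partial a$ are bounded. By (15), both $c$ and its Lipschitz constant are $O(\iota)$. So for small $\iota$, $\lambda_E(u,a)-c(a)$ is positive and decreasing in $a$, and (D-1) and (D-2) hold.

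Theorem 1 with $\tilde\mu=m$ now gives a second population with the same data. Its excess hazard is $\lambda_E-c$ during follow-up and zero afterwards. It therefore belongs to $\mathcal P_\iota$, and its net survival is $\bar\theta$.

On the support of $\pi$ we have $h=0$. By (15) and (16),
$$\liminf_{\iota\to0}\frac{\bar\theta-\theta}{\iota}\ge e^{-\varepsilon(1+A)t}\int_0^{A-\tau}j(u)\int_{u+\tau}^Af(u,a)W_0(a)\,da\,du.$$
The right side tends to $\Psi$ as $\varepsilon\to0$. For these two populations, $\kappa=O(\iota)$. Apply Theorem 3, let $\iota\to0$, and then let $\varepsilon\to0$. This gives the lower bound uniformly in $N$, under both schemes.

**The bounds (7).** The function $W_0$ is supported in $[A-\tau,A]$ and integrates to $t$. From $he^{-hs}\le1/(es)$,
$$\Psi\le\frac1e\int W_0(a)\log\frac a\tau\,da\le\frac te\log\frac A\tau.$$
The choice $h=1/(A-u)$ gives $he^{-h(a-u)}\ge1/\{e(A-u)\}$. Hence
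$$\Psi\ge\frac1e\int W_0(a)\log\frac A{A-a+\tau}\,da\ge\frac te\log\frac A{2\tau}.\qquad∎$$

### E: Proof of Proposition 1

We treat each sex separately. The weights that combine ages and sexes depend only on the diagnosis densities, so they do not change.

In (8), $\xi(u)=\xi(60)e^{\gamma(u-60)}$ with $\gamma\approx0.02089$, and $\xi\ge0.021$. For $a\ge15$ we have $c=k/(1+\rho)$, where
$$\rho(a)=\frac LH=\int_{15}^a ie^{is-s\xi(a-s)}\,ds,\qquad k(a)=\int_{15}^a\xi(a-s)\,ie^{is-s\xi(a-s)}\,ds.$$
Since $\xi$ is increasing, $c(a)\le\xi(a-15)$, and so (D-1) holds.

**Bounds on $[60,80]$.** We have $s\xi(a-s)=\xi(a)se^{-\gamma s}\le B(a):=\xi(a)/(e\gamma)$. Substituting $B(a)$ in the two exponents gives the lower bounds
$$\rho_0(a)=e^{-B(a)}(e^{ia}-e^{15i}),\qquad k_0(a)=e^{-B(a)}\,i\xi(a)\,\frac{e^{-15(\gamma-i)}-e^{-a(\gamma-i)}}{\gamma-i}.$$
Both are log-concave in $a$. Direct evaluation gives the following rounded values.

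| sex | $\xi(60)$ | $\rho_0(60)$ | $\rho_0(80)$ | $(\log\rho_0)'(60)$ | $k_0(60)$ | $k_0(80)$ |
|---|---|---|---|---|---|---|
| 0 | 0.09339 | 0.2331 | 0.1702 | −0.0038 | 0.00979 | 0.00865 |
| 1 | 0.07471 | 0.3239 | 0.2804 | 0.0031 | 0.01088 | 0.01141 |

By log-concavity, on $[60,80]$:

- for sex 0, $0.17\le\rho_0\le0.24$ and $k_0\ge0.0086$;
- for sex 1, $0.17\le\rho_0\le0.36$ and $k_0\ge0.0108$.

Put $c_0=0.0069$. Since $\xi>c_0$, we have $k-c_0\rho\ge k_0-c_0\rho_0\ge c_0$. Therefore
$$c\ge0.0069\quad\text{and}\quad U\ge1.17H\qquad\text{on }[60,80].\tag{18}$$

**A larger net survival.** Take $\tilde\mu=\mu+c_01_{[60,80]}$ in Theorem 1. Condition (a) follows from (18) and (D-1). Condition (b) holds because $c_0<i$ gives
$$1-\int_0^{80}nw\ge G(60)(1-20i)>0.$$
Condition (c) is inherited from the true population, since $\tilde H\le H$ and $m-\tilde\mu\le c$. The new net survival is $e^{5c_0}\theta>1.035\,\theta$.

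**A smaller net survival.** We first show that
$$H_0(60)<0.85H(60).\tag{19}$$
We may assume $H_0(60)>0$. Then $0<H_0\le H$ on $[0,60]$. The function $y=U/H_0-1\ge0$ satisfies
$$y'=\frac{b+ny}{H_0}\ge\frac bH+iy.$$
Integrating, and then applying Chebyshev's integral inequality and Jensen's inequality,
$$y(60)\ge\int_0^{45}ie^{i(60-u)}e^{-15\xi(u)}\,du\ge(e^{0.9}-e^{0.225})\exp\Big(-\frac13\int_0^{45}\xi\Big).$$
Here $\frac13\int_0^{45}\xi\le7.11\,\xi(60)$. So $y(60)\ge0.62$ for sex 0 and $y(60)\ge0.70$ for sex 1.

Next, $se^{-\gamma s}\ge10.9$ on $[15,30]$ and $se^{-\gamma s}\ge16$ on $[30,60]$. Thus
$$\rho(60)\le(e^{0.45}-e^{0.225})e^{-10.9\,\xi(60)}+(e^{0.9}-e^{0.45})e^{-16\,\xi(60)}.$$
This is at most $0.32$ for sex 0 and $0.41$ for sex 1. Since $H_0/H=(1+\rho)/(1+y)$, (19) follows.

Take $\tilde\mu=\mu+\sigma c$ before age 60 and $\tilde\mu=0$ on $[60,80]$. By (19) and continuity, some $\sigma\in(0,1)$ gives $\tilde H(60)=0.85H(60)$. Condition (a) holds by (D-1). Before age 60, condition (c) is inherited as above. On $[60,80]$,
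$$\tilde H(a)=0.85H(60)-i\int_{60}^aH\ge0.55H(60),$$
which gives (b).

On the same interval, (18) gives
$$U(a)-\tilde H(a)\ge1.17H(a)+i\int_{60}^aH-0.85H(60).$$
The right side decreases in $a$, because $H'\le-iH$. Also $H(a)\ge H(60)e^{-0.029(a-60)}$ on $[60,80]$. Hence
$$\frac{U-\tilde H}{H(60)}\ge1.17e^{-0.58}+\frac{0.015}{0.029}(1-e^{-0.58})-0.85>0.03,$$
so (c) holds there too.

This population has the same data and no non-cancer deaths on $[60,80]$. Its net survival is at most
$$\theta\exp\Big(-\int_{60}^{65}\mu\Big)=e^{-0.0625}\,\theta<0.940\,\theta.$$
The convexity in Theorem 1 supplies all intermediate values. ∎
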